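# Density Model Size Testing With Nearly Minimal Samples and in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $(\mathcal F_k)_{k\ge1}$ be an increasing sequence of classes of densities, and let $k^*$ be the first index whose class contains the density of an i.i.d. sample. We give a test of $k^*=k_0$ against $k^*\ne k_0$ that needs fewer assumptions than the test of Biau and Devroye, has faster decaying type II error bounds, and has finite-sample guarantees. For their main example, univariate normal mixtures with unrestricted parameters, it detects an alternative at $L_1$ distance $\varepsilon$ from $\mathcal F_{k_0}$ with about $(\sqrt{k^*}+k_0)/\varepsilon^2+\sqrt{k_0k^*}/\varepsilon$ observations, without knowing $k^*$ or $\varepsilon$. This is optimal up to logarithmic factors when $k^*\ge33k_0$. Up to such factors, the same sample size is attained by a test computable in $\exp(O(\log^{7/2}n))$ operations, whatever the number of components.**

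***Index Terms*— Dynamic programming, hypothesis testing, minimax sample size, normal mixtures, Vapnik-Chervonenkis dimension.**

## I. Introduction

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $L_1$-closed classes of densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. with density $f$. Put
$$k^*=\min\{k\ge1:f\in\mathcal F_k\},$$
with $k^*=\infty$ if no class contains $f$. We test $\mathbf H_0:k^*=k_0$ against $\mathbf H_1:k^*\ne k_0$. Write $V_k$ for the Vapnik-Chervonenkis (VC) dimension of the Yatracos class $\{\{g\ge g'\}:g,g'\in\mathcal F_k\}$.

Biau and Devroye [1] built a test that has level $\alpha$ for large $n$ and type II error $O(n^{V_{k^*}-1/2}e^{-2n^{1/3}})$. They assume that $V_{k_0}$ and $V_{k^*}$ are finite and that the first Yatracos class contains a generating $\pi$-system. Their constants depend on $f$, and no algorithm is given for the minimum distance estimates on which the test rests.

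Two questions remain: how many observations does the problem require, and how much computation? Consider normal mixtures at distance $\varepsilon$ from $\mathcal F_{k_0}$. Testing by first estimating $f$ uses on the order of $k^*/\varepsilon^2$ observations. The methods known to us that provably fit $k_0$ components take time at least exponential in $k_0$. We replace $k^*$ by its square root, show that the resulting bound is nearly sharp, and make the running time quasi-polynomial.

Section II defines the test. Section III states the results and compares them with earlier work, and Section IV contains the proofs.

## II. The testing procedure

### A. Presentation

We write $\|\cdot\|$ and $\operatorname{dist}$ for the $L_1$ norm and distance, $g(A)=\int_Ag$, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The empirical measure is $\mu_n$. The letters $C,c$ denote positive absolute constants that may change from line to line. Assume $n\ge6$ and $V=\max(V_{k_0},1)<\infty$, and put
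$$L=V\log(e+n/V)\ge\log n .$$

Fix nested countable sets $\mathcal G_k$ dense in $\mathcal F_k$, and a Borel injection $T:\mathbb R^d\to\mathbb R$, the identity if $d=1$. Let $\mathcal I_K$ consist of the sets $T^{-1}(B)$, where $B$ is a union of at most $K$ intervals with rational or infinite endpoints. Let $\mathcal C_i$ consist of $\mathcal I_i$ and all sets $\{g\ge g'\}$ with $g,g'\in\mathcal G_k$ and $V_k\le i$. Define
$$\Delta_i(g)=\sup_{A\in\mathcal C_i}|g(A)-\mu_n(A)|.$$

Let $m$ be the largest power of two with $3m\le n$, and take three disjoint blocks of $m$ observations. From the first block compute the estimate $\hat g\in\mathcal G_{k_0}$ of (3) below. Let $\hat G$ be the distribution function of $T(X)$ when $X$ has density $\hat g$. It is continuous.

For $M=2,4,8,\dots,m^2$, pull back the dyadic partition of $[0,1]$ into $M$ intervals by $\hat G\circ T$. This gives $M$ cells, each of $\hat g$-probability $1/M$. Let $N_j$ and $N_j'$ be the counts of the second and third blocks in cell $j$. With $\lambda=m/M$ and $r=\max(\lambda,1)$, set
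$$Z_M=\frac1r\sum_{j=1}^M\min(N_j,2r)\,(N_j'-\lambda),$$
$$v_M=\min(M,m^2/M),\qquad s_M=\log\big(8(\log_2M)^2/\alpha\big).$$

Fix $\alpha\in(0,1)$ and $b>0$. We reject $\mathbf H_0$ if at least one of the following occurs:

- **(R1)** $\inf_{g\in\mathcal F_{k_0}}\sup_{i\ge1}\big[\Delta_i(g)-C_0\sqrt{(2i+\log(4/\alpha))/n}\,\big]>0$.
- **(R2)** $Z_M>C_1(L+\sqrt{v_Ms_M}+s_M)$ for some $M$.
- **(R3)** $k_0>1$ and $\inf_{g\in\mathcal F_{k_0-1}}\Delta_V(g)\le C_0\sqrt{(V+b)/n}$.

Here $C_0$ is the constant in (1), and $C_1$ is a sufficiently large absolute constant.

### B. Some useful results

The class $\mathcal C_i$ is the union of two classes of VC dimension at most $2i$. The VC bound and the bounded difference inequality [2, Chapters 2–4] give, for $s>0$,
$$\mathbf P\{\Delta_i(f)>C_0\sqrt{(i+s)/n}\}\le e^{-s}.\tag{1}$$
Since $\mathcal G_k$ is dense, Scheffé's identity gives
$$\sup_{A\in\mathcal C_i}|g(A)-g'(A)|=\tfrac12\|g-g'\|\qquad(g,g'\in\mathcal F_k,\ V_k\le i).\tag{2}$$

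Baraud and Birgé [3, Section 7] prove the following. Let $\mathcal G$ be a countable set of densities whose subgraphs form a class of VC dimension at most $V$. If $f$ lies in the closure of $\mathcal G$, their $\rho$-estimator $\hat g\in\mathcal G$, based on $m$ observations, satisfies
$$\mathbf P\{m\,h^2(f,\hat g)>C(V\log(e+m/V)+s)\}\le e^{-s},\qquad s>0.\tag{3}$$
This applies to $\mathcal G_{k_0}$. Indeed, suppose the subgraphs shatter points $(x_i,y_i)$, and choose $g_S$ with $g_S(x_i)>y_i$ exactly when $i\in S$. Then $g_S(x_i)\ge g_{S^c}(x_i)$ exactly when $i\in S$, so the Yatracos class shatters the $x_i$.

Multinomial counts are negatively associated [4]. Thus, if the functions $F_j\ge0$ are all nondecreasing or all nonincreasing,
$$\mathbf E\prod_jF_j(N_j)\le\prod_j\mathbf EF_j(N_j).\tag{4}$$

Finally, a linear combination of $j$ univariate normal densities changes sign at most $2j-2$ times [5]. This is stated there for distinct variances, and a small perturbation removes the restriction. We call it the *sign rule*.

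## III. Results

The first two theorems assume only closedness and $V_{k_0}<\infty$.

**Theorem 1:** If $f\in\mathcal F_{k_0}$, the probability that (R1) or (R2) occurs is at most $3\alpha/4$. Under $\mathbf H_0$, the test rejects with probability at most $\alpha$, provided that $k_0=1$ or
$$n\ge C\,\frac{V+b+\log(1/\alpha)}{\operatorname{dist}(f,\mathcal F_{k_0-1})^2}.$$

To describe the power, let
$$\varepsilon_K(f)=\inf_{g\in\mathcal F_{k_0}}\sup_{A\in\mathcal I_K}|f(A)-g(A)|.$$

**Theorem 2:** Let $f$ be any density and $\beta\in(0,1)$. Put $t=\log(e/(\alpha\beta))$ and $t_K=t+\log\log(16K)$. The probability of accepting $\mathbf H_0$ is at most

(a) $e^{-b}$, if $k^*<k_0$;

(b) $e^{-c_fn}$ for some $c_f>0$ and all large $n$, if $k_0<k^*\le\infty$;

(c) $\beta$, if $k_0<k^*<\infty$ and $n\ge C(V_{k^*}+t)/\operatorname{dist}(f,\mathcal F_{k_0})^2$, or if $n\ge C(K+t)/\varepsilon_K(f)^2$ for some $K$;

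(d) $\beta$, if for some $K\ge1$ and $0<\varepsilon\le\varepsilon_K(f)$,
$$n\ge C\left[\frac{\sqrt{Kt_K}+L+t_K}{\varepsilon^2}+\frac{\sqrt{KL}}{\varepsilon}\log\frac e\varepsilon\right].\tag{5}$$

**Remark 1:** Taking $b=n/\log n$ gives both conclusions of [1], with type II error $O(e^{-n/\log n})$, and without the $\pi$-system or the finiteness of $V_{k^*}$. Parts (a)–(c) are routine refinements of [1]. The substantial part is (d).

**Remark 2:** The sample size can even be independent of $k_0$. Let $\mathcal F_k$ be the histograms on $[0,1]$ with $k$ arbitrary bins, and take $f\in\mathcal F_{k_0+s}$ and $g\in\mathcal F_{k_0}$. Among the half-open segments joining consecutive bin midpoints of $f$, we can choose $s$ that contain no jump of $g$. Give the two bins joined by each chosen segment the value of $g$ on that segment. The result has at most $k_0$ bins and is within $4\sup_{A\in\mathcal I_{2s}}|f(A)-g(A)|$ of $f$. Normalizing gives $\operatorname{dist}(f,\mathcal F_{k_0})\le8\varepsilon_{2s}(f)$. By (c), $C(s+t)/\operatorname{dist}(f,\mathcal F_{k_0})^2$ observations suffice.

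For the next two theorems, $\mathcal F_k$ is the class of mixtures of at most $k$ normal densities on $\mathbb R$, with no restriction on weights, means or variances. By the sign rule,
$$V_k\le4k+1,\qquad\varepsilon_{2k^*}(f)=\tfrac12\operatorname{dist}(f,\mathcal F_{k_0})\quad(k_0<k^*<\infty).\tag{6}$$
For the first bound, add a small multiple of a normal density to $g-g'$ to make an alternating sign pattern strict.

Let $N(k,\ell,\varepsilon)$ be the least $n$ for which some test rejects with probability at most $1/4$ on $\mathcal F_k$, and at least $3/4$ on $\{f\in\mathcal F_\ell:\operatorname{dist}(f,\mathcal F_k)\ge\varepsilon\}$. The mixtures with $k^*=k$ are dense in $\mathcal F_k$, so the first requirement is the same as level $1/4$ under $k^*=k$.

**Theorem 3:** If $\ell\ge33k$ and $0<\varepsilon\le c$, then, with $\Lambda=\log(\ell/\varepsilon)$,
$$c\left[\frac{\sqrt\ell}{\varepsilon^2}+\frac{\sqrt{k\ell}}{\varepsilon\log\ell}+\frac{k}{\varepsilon^2\log^3\ell}\right]\le N(k,\ell,\varepsilon)\le C\left[\frac{\sqrt{\ell\log\log\ell}}{\varepsilon^2}+\frac{\Lambda^{3/2}\sqrt{k\ell}}{\varepsilon}+\frac{\Lambda k}{\varepsilon^2}\right].$$

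Below, an *operation* is an arithmetic operation, a comparison, or an evaluation of the logarithm, square root or normal distribution function, on real numbers.

**Theorem 4:** Let $0<\delta\le1/2$.

(a) From $k$ and $m\ge2$ observations, one can compute $\hat g\in\mathcal F_k$ in $\exp(C\log^{7/2}m)$ operations so that, for every $f\in\mathcal F_k$,
$$\mathbf P\{m\,h^2(f,\hat g)>Ck\log^2(m/\delta)\}\le\delta.$$

(b) There is a test of $\mathbf H_0$ against $\mathbf H_1$, depending only on $k_0$, $n$ and $\delta$, that takes $\exp(C\log^{7/2}n)$ operations. If $k^*<k_0$ or $k^*=k_0=1$, it errs with probability at most $\delta$. For every other finite $k^*$, it errs with probability at most $2\delta$ as soon as (5) holds with
$$\alpha=\beta=\delta,\quad K=2k^*,\quad L=k_0\log^2(n/\delta),\quad\varepsilon=\tfrac12\operatorname{dist}\big(f,\mathcal F_{\min(k_0,k^*-1)}\big).$$

We now compare with earlier work. For fixed $f$, Chambaz [6] obtained exponential underestimation bounds under regularity conditions, and showed that the overestimation exponent is necessarily trivial. Universal inference [7] gives finite-sample level for mixture order tests. Gassiat and Naulet [8] determine minimax error rates for normal location mixtures with known covariance, separated means and weights bounded below. Here the separation is between densities and the parameters are free.

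The closest statistical results come from distribution testing. Diakonikolas, Kane and Nikishkin [9] obtain $\sqrt K/\varepsilon^2$ for unions of $K$ intervals when the null is one known density, and we borrow their use of several resolutions. Canonne, Diakonikolas, Kane and Liu [10] found the three-term rate for histograms on a finite set. The plan of estimating first and then testing with tolerance is that of Acharya, Daskalakis and Kamath [11]. Our clipped statistic needs only Hellinger accuracy, so Theorem 2(d) covers every null class with $V_{k_0}<\infty$, including those, such as normal mixtures, that are not totally bounded. The lower bounds adapt the second moment method [12] and the moment matching of [10] to positive combinations of normal densities.

On the computational side, the algorithms of Suresh et al. [13] and of Li and Schmidt [14] fit $k$ components in time at least exponential in $k$. Liu, Li and Moitra [15] reach polynomial time but lose logarithmic factors in the number of components, which does not allow testing $k^*=k_0$. Compton and Li [16] study Hellinger estimation of such mixtures by minimum distance methods. As far as we know, Theorem 4 is the first bound subexponential in $k$ for exact order testing, or for proper estimation, in this model. Its proof takes candidate components from pairs of observations as in [13], and reduces mixtures by Carathéodory's theorem as in [15], [17]. The dynamic program runs on a Cartesian tree [18] and is analogous to separator algorithms in the hyperbolic plane [19].

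We do not settle the logarithmic factors in Theorem 3, the range $k<\ell<33k$, or the existence of a polynomial-time test. The absolute constants have not been evaluated.

## IV. Proofs

### A. Proof of Theorem 1

We first study $Z_M$. Condition on the first block and fix $M$. Let $u_j$ be $m$ times the $f$-probability of cell $j$, and put
$$h_j=\min\{(u_j-\lambda)^2/r,\ |u_j-\lambda|\},\qquad H_M=\sum_jh_j.$$

**Proposition 1:** We have $H_M\le6m\,h^2(f,\hat g)$. For $s>0$, each of the following has conditional probability at least $1-e^{-s}$:
$$Z_M\le C(H_M+\sqrt{v_Ms}+s),\qquad H_M\le16Z_M+C(\sqrt{v_Ms}+s).$$

*Proof:* Since $u_j+\lambda\le3\max(r,|u_j-\lambda|)$,
$$h_j\le\frac{3(u_j-\lambda)^2}{u_j+\lambda}\le6(\sqrt{u_j}-\sqrt\lambda)^2.$$
Grouping into cells decreases the Hellinger distance, which proves the first claim.

Let $a(u)=\mathbf E\min(\mathrm{Bin}(m,u/m),2r)$. As $r$ is an integer,
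$$a'(u)=\mathbf P\{\mathrm{Bin}(m-1,u/m)<2r\}.$$
This is at most $1$, and by Markov's inequality at least $1/4$ for $u\le3r/2$. Because $\sum_j(u_j-\lambda)=0$,
$$\mathbf EZ_M=\frac1r\sum_j(a(u_j)-a(\lambda))(u_j-\lambda)\in[H_M/8,\,2H_M].\tag{7}$$

Put $\psi_j=(\min(N_j,2r)-\lambda)/r\in[-1,2]$, so that $Z_M=\sum_j\psi_j(N_j'-\lambda)$. Put also
$$Y_j=(u_j-\lambda)(\psi_j-\mathbf E\psi_j),\qquad W_j=u_j\psi_j^2.$$
Integrate over the third block, using $e^y\le1+y+y^2$ for $|y|\le1$. For $|\theta|\le1/2$ this gives
$$\mathbf Ee^{\theta(Z_M-\mathbf EZ_M)}\le\mathbf E\exp\sum_j(\theta Y_j+\theta^2W_j).\tag{8}$$
We claim that, for $|\theta|\le c$,
$$\log\mathbf Ee^{\theta Y_j}\le C\theta^2h_j,\qquad\log\mathbf Ee^{\theta^2W_j}\le C\theta^2(h_j+\min(1,\lambda^2)).\tag{9}$$
We drop the index $j$ while proving this.

*Case $u\ge8r$.* Here $h\ge7u/8\ge7$ and $W\le5h$, which gives the second bound. Write $Y=\mathbf EG-G$, where $G=(u-\lambda)(2r-N)_+/r\in[0,2u]$. We have $\mathbf P\{G\ne0\}\le e^{2r}\mathbf Ee^{-N}\le e^{-u/3}$. Hence
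$$\log\mathbf Ee^{\theta Y}\le\mathbf E(e^{-\theta G}-1+\theta G)\le2\theta^2u^2e^{2|\theta|u-u/3}\le C\theta^2.$$

*Case $u<8r$.* With $x=(u-\lambda)/r$ we have $|x|\le8$ and $h\ge rx^2/8$. Let $N^*$ be an independent copy of $N$. By symmetrization, and because clipping is a contraction,
$$\mathbf Ee^{\theta Y}\le\mathbf E\cosh(\theta x(N-N^*))\le e^{2u(\cosh(\theta x)-1)}\le e^{C\theta^2h}.$$
If $\lambda\le1$, then $W\le32$ and $\mathbf EW\le u\,\mathbf E(N-\lambda)^2\le C(\lambda^2+h)$, which gives the second bound. If $\lambda>1$, then $W\le16\xi^2+16rx^2$, where $\xi=\min(|N-u|,r)/\sqrt r$. Bernstein's inequality gives $\mathbf P\{\xi>y\}\le2e^{-y^2/17}$, and the second bound follows again.

Now split the exponent in (8) into four sums: the $Y_j$ with $u_j>\lambda$, the other $Y_j$, the terms $u_j(\psi_j)_+^2$, and the terms $u_j(\psi_j)_-^2$. Within each sum, the terms are monotone in the counts in the same direction. Hölder's inequality, (4) and (9) yield
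$$\log\mathbf Ee^{\theta(Z_M-\mathbf EZ_M)}\le C\theta^2(H_M+v_M),\qquad|\theta|\le c.$$
Each one-sided deviation is therefore at most $C(\sqrt{(H_M+v_M)s}+s)$ with probability at least $1-e^{-s}$. Together with (7), this proves the proposition. ∎

*Proof of Theorem 1:* Let $f\in\mathcal F_{k_0}$. Apply (1) with $s=i+\log(4/\alpha)$ and sum over $i$. This bounds the probability of (R1) by $\alpha/4$.

By (3), outside an event of probability $\alpha/4$, all $H_M$ are at most $C(L+\log(4/\alpha))$. Since $\sum_Me^{-s_M}\le\alpha/4$, Proposition 1 bounds the probability of (R2) by $\alpha/2$.

By (2), the event (R3) implies
$$\tfrac12\operatorname{dist}(f,\mathcal F_{k_0-1})\le\Delta_V(f)+C_0\sqrt{(V+b)/n}.$$
Under the stated condition on $n$, this has probability at most $\alpha/4$ by (1). ∎

### B. Proof of Theorem 2

Part (a) follows from (1) with $i=V$ and $s=b$.

If (R1) does not occur, then for every $i$,
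$$d_i:=\inf_{g\in\mathcal F_{k_0}}\sup_{A\in\mathcal C_i}|f(A)-g(A)|\le\Delta_i(f)+C_0\sqrt{(2i+\log(4/\alpha))/n}.$$
We have $d_K\ge\varepsilon_K(f)$. By (2), $d_i=\frac12\operatorname{dist}(f,\mathcal F_{k_0})$ when $k_0<k^*<\infty$ and $i\ge V_{k^*}$. So (1) gives (c).

It also gives (b), once we show that $d_V>0$ for $f\notin\mathcal F_{k_0}$. We argue as in [1, Proposition 1]. If $d_V=0$, a minimizing sequence is Cauchy in $L_1$ by (2). Its limit $g\in\mathcal F_{k_0}$ agrees with $f$ on $\mathcal I_1$. Since $T$ is a Borel injection, $\mathcal I_1$ is a $\pi$-system generating the Borel sets. Hence $f=g$ almost everywhere, a contradiction.

For (d), condition on $\hat g$. We use only that $\hat g\in\mathcal F_{k_0}$ and $L\ge\log n$. Let $K_0$ be the power of two in $(K,2K]$. Put $J=\lceil\log_2(8/\varepsilon)\rceil$ and $M_i=2^iK_0$ for $0\le i\le J$. Condition (5) ensures that $M_J\le m^2$ and $J\le CL$.

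Let $D=L+t_K$. Apply Proposition 1 at resolution $M_i$ with $s=\log(1/\beta)+i+1$. Outside an event of probability $\beta$, acceptance implies
$$H_{M_i}\le R_i:=C\Big(D+\sqrt{v_{M_i}(t_K+i)}\Big),\qquad0\le i\le J.\tag{10}$$
We show that (10) is impossible.

Taking a complement if necessary, choose $A\in\mathcal I_{K_0}$ with $f(A)-\hat g(A)\ge3\varepsilon/4$. The map $\hat G$ sends each interval to an interval whose length is its $\hat g$-probability. Enlarge these images to unions of dyadic intervals of length $1/M_J$, and pull them back. We get $A^+\supset A$ with $\hat g(A^+)\le\hat g(A)+2K_0/M_J$. Hence $f(A^+)-\hat g(A^+)\ge\varepsilon/2$.

The set $A^+$ is a disjoint union of cells, with at most $2K_0$ at each resolution $M_i$. Since $|u_j-\lambda|\le\sqrt{rh_j}+h_j$, the Cauchy–Schwarz inequality gives
$$m\varepsilon/2\le\sum_{i=0}^J\Big(\sqrt{2K_0r_iR_i}+R_i\Big),\qquad r_i=\max(m/M_i,1).$$
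Now $r_i\sqrt{v_{M_i}}=m/\sqrt{M_i}$, so
$$K_0r_iR_i\le C\Big(KD+2^{-i}mD+2^{-i/2}m\sqrt{K(t_K+i)}\Big).$$
Also $\sum_M\sqrt{v_M}\le C\sqrt m$, so $\sum_iR_i\le C(JD+\sqrt{mD})$. Summing, and using $m>n/6$,
$$\varepsilon\le C\left[\frac{(Kt_K)^{1/4}+\sqrt D}{\sqrt n}+\frac{\sqrt{KD}+D}{n}\log\frac e\varepsilon\right].$$
As $\log(e/\varepsilon)\le1/\varepsilon$, this contradicts (5) when the constant there is large enough. ∎

### C. Proof of Theorem 3

For the upper bound, reject on (R2) alone, with $\alpha=\beta=1/4$. Theorem 1 gives the level. The proof of Theorem 2(d) uses only (R2), and by (6) it applies with $K=2\ell$ and $\varepsilon/2$. Solving (5) for $n$ gives the bound.

For the lower bound, fix a test that meets the definition of $N(k,\ell,\varepsilon)$ with $n$ observations. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and set
$$q=\ell-1,\quad\sigma=10^{-6}/q,\quad\gamma=e^{-4},\quad w=\frac{8\varepsilon}{\gamma q},\quad g_0=\varphi_{\sqrt{1+\sigma^2}},$$
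$$a(\theta)=e^{-\theta^2/4},\qquad u_\theta=a(\theta)\big(\varphi_\sigma(\cdot-\theta)-g_0\big).$$
We may assume $qw\le1/32$. If $\Theta\sim\mathcal N(0,2)$, then $\mathbf Eu_\Theta=0$. With $\sigma'=\sigma/\sqrt{1+\sigma^2}$, Bayes' formula reads
$$a(\theta)^2\varphi_\sigma(x-\theta)=\sqrt{2\pi}\,g_0(x)\,\varphi_{\sigma'}\big(\theta-x/(1+\sigma^2)\big).\tag{11}$$
In particular, $\int u_\theta^2/g_0\le2/\sigma$. We use random densities
$$f=g_0+\sum_{i=1}^qW_iu_{\Theta_i}\in\mathcal F_\ell,\tag{12}$$
where $W_i\ge0$, and we set $f=g_0$ instead if $\sum_iW_i>1/2$.

**Proposition 2:** Suppose that the variables $W_i,\Theta_i$ are all independent, that $W_i\ge w$ and $\mathbf EW_i\le2w$, and that the laws of the $\Theta_i$ average to $\mathcal N(0,2)$. With probability at least $0.95$, the function $g_0+\sum_iW_iu_{\Theta_i}$ is at distance at least $\varepsilon$ from $\mathcal F_k$.

*Proof:* Let $B=\sum_iW_ia(\Theta_i)\varphi_\sigma(\cdot-\Theta_i)$. Then $\mathbf EB(x)\le qw$ for all $x$. Call $i$ *good* if $|\Theta_i|\le4$, the window $(\Theta_i-3\sigma,\Theta_i+3\sigma)$ meets no other window, and the other terms of $B$ give it mass at most $\gamma w/4$. By independence and Markov's inequality, the expected fraction of bad indices is at most
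$$0.005+4\sigma q+24\sigma q/\gamma<0.01.$$
So, with probability at least $0.95$, at least $3q/4$ indices are good.

For $g\in\mathcal F_k$, the distance in question is $\|B-v\|$, where $v$ is a linear combination of $k+1$ normal densities. The sign rule, applied to difference quotients, shows that $v'$ changes sign at most $4(k+1)\le q/4$ times. Thus $v$ is monotone on at least $q/2$ good windows.

Cut such a window into thirds. Its own normal density gives mass at least $0.68$ to the middle third and at most $0.16$ to each outer third. So the $B$-mass of the middle third exceeds that of each outer third by at least $\gamma w/4$. The integral of $v$ over the middle third is at most its integral over one of the outer thirds. Each such window therefore contributes at least $\gamma w/4$, and $\|B-v\|\ge\gamma qw/8=\varepsilon$. ∎

*The first term.* Divide $\mathbb R$ into intervals $E_1,\dots,E_q$ of equal $\mathcal N(0,2)$-probability. Each has length at least $1/q$. Take $W_i=w$, and draw $\Theta_i$ from $\mathcal N(0,2)$ conditioned on $E_i$. If $\int yg_0=0$, Jensen's inequality and (11) give
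$$\sum_i\sup_{\theta\in E_i}\Big(\int u_\theta y\Big)^2\le Cq\int y^2g_0.\tag{13}$$

Let $f'$ be an independent copy of $f$, and put $y=f'/g_0-1$. Then $\int y^2g_0=w\sum_i\int u_{\Theta_i'}y$. By (13) and the Cauchy–Schwarz inequality, $\int y^2g_0\le Cw^2q^2$.

Given $f'$, the sum $\sum_i\int u_{\Theta_i}y$ is centered and has independent terms. By Hoeffding's lemma and (13), the second moment under $g_0$ of the averaged likelihood ratio is
$$\mathbf E\Big(1+w\sum_i\int u_{\Theta_i}y\Big)^n\le e^{Cn^2w^4q^3}\le e^{Cn^2\varepsilon^4/q}.$$
The test rejects with probability at most $1/4$ under $g_0$ and, by Proposition 2, at least $0.7$ on average under (12). By the Cauchy–Schwarz inequality, the second moment is at least $1.96$. Hence $n\ge c\sqrt q/\varepsilon^2$.

*The other two terms.* Put $\delta=\sqrt{k/(30q)}$ and $p=\lceil\log_2(100q)\rceil$. Let $P_1,\dots,P_p$ be the Lagrange polynomials for the nodes $1,4,\dots,p^2$. They satisfy
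$$|P_i(\delta)|\le|P_i(0)|=\frac{2(p!)^2}{(p-i)!\,(p+i)!}\le2.$$
Let $\omega$ be the signed measure with mass $\delta^2P_i(\delta)/i^4$ at $i^2$. Then
$$\int z^j\,d\omega=\delta^j\quad(2\le j\le p+1),\qquad|\omega|(\mathbb R)\le3\delta^2,\qquad\int z\,d|\omega|\le4\delta^2.$$

Put $\kappa=1+\omega^-(\mathbb R)$. Let $\nu_1$ be the sum of $\omega^-/\kappa$ and a mass $1/\kappa$ at $\delta$. Let $\nu_0$ be $\omega^+/\kappa$, completed to a probability by a mass at zero. These two laws have the same moments of orders $2,\dots,p+1$, and their means are at most $2\delta$.

In (12), take the $\Theta_i$ i.i.d. $\mathcal N(0,2)$ and $W_i=wz_i/\delta$, with independent $z_i$. The weights are bounded by
$$\bar w=wp^2/\delta\le C\varepsilon p^2/\sqrt{kq}\le1/4.$$
Whenever each $z_i$ has law $\nu_0$ or $\nu_1$, Chernoff's bound gives, for $\varepsilon\le c$,
$$\mathbf P\Big\{\sum_iW_i>1/4\Big\}\le e^{(4qw-1/4)/\bar w}\le e^{-1/(8\bar w)}\le\frac1{100q}.\tag{14}$$

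If all $z_i$ have law $\nu_0$, fewer than $k$ weights are nonzero with probability at least $0.9$, and then $f\in\mathcal F_k$. So the test rejects with probability at most $0.35$. If all have law $\nu_1$, it rejects with probability at least $0.7$, by Proposition 2 and (14).

Now switch the laws of the $z_i$ one at a time. At step $i$, condition on the other pairs $(W_l,\Theta_l)$, and suppose that their weights sum to at most $1/4$. Then $f=f_0+W_iu_{\Theta_i}$ for a density $f_0\ge g_0/2$. Expand
$$\prod_{l=1}^n\big(f_0(x_l)+Wu_\theta(x_l)\big)=\sum_{j=0}^nW^je_j(\theta,x).$$
The term $j=1$ vanishes on averaging over $\Theta_i$. The other terms with $j\le p+1$ have the same average under both laws. Since $\int u_\theta=0$, the $\binom nj$ summands of $e_j$ are orthogonal in $L_2(1/f_0^{\otimes n})$. Thus, for $j>p$,
$$\int|e_j|\,dx\le\min\left\{\binom nj2^j,\ \binom nj^{1/2}\Big(\frac4\sigma\Big)^{j/2}\right\}\le\zeta^j,\qquad\zeta=2\min\left\{\frac{en}p,\sqrt{\frac{en}{p\sigma}}\right\}.$$

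If $\bar w\zeta\le1/2$, each switch changes the law of the sample by at most $2^{-p}+1/(100q)$ in total variation. The total change is then at most $0.02$, which is impossible. Hence $\bar w\zeta>1/2$. This gives both $n\ge c\sqrt{kq}/(\varepsilon p)$ and $n\ge ck/(\varepsilon^2p^3)$. ∎

### D. Proof of Theorem 4

We maximize a grouped likelihood over a finite class of mixtures in which few components interact at any place and scale.

Use two halves of the sample, each of size $p=\lfloor m/2\rfloor$. Put
$$\tau=p^{-2},\qquad R=\sqrt{2\log(1/\tau)},\qquad\eta=C_2\log(p/\delta)/p,$$
where $C_2$ is a large absolute constant. We may assume that $p$ is large and $k\le p$, since otherwise any normal density satisfies (a).

*Step 1: the estimate.* The first half cuts $\mathbb R$ into $p+1$ cells. For each pair $x<x'$ of its points, list the normal densities whose mean lies in $[x,x']$, whose standard deviation lies in $[(x'-x)/2,x'-x]$, and whose parameters lie on grids of step $\tau(x'-x)$ in these intervals.

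An *atom* is a listed density multiplied by a weight in $\{\tau,2\tau,\dots,1\}$. There are $O(p^8)$ atoms. The *window* of an atom with parameters $(\mu,\sigma)$ is $[\mu-R\sigma,\mu+R\sigma]$. It contains a point of the first half. The atom *acts* on a cell $J$ if its window meets $J$ and
$$\tau\sigma\le|J|\le\sigma/\tau.$$
For a set $\Gamma$ of atoms, let $q_\Gamma(J)$ be $\tau$ plus the total mass given to $J$ by those atoms of $\Gamma$ that act on it.

Arrange the bounded cells in a binary tree. The longest cell is the root, with ties broken arbitrarily, and the two subtrees are built in the same way from the cells to its left and right. Let $Q(I)$ be the run of consecutive cells in the subtree rooted at $I$. All cells in $Q(I)$ have length at most $|I|$. The two cells adjacent to $Q(I)$ have length at least $|I|$.

An atom *straddles* $Q(I)$ if it acts both inside and outside $Q(I)$. Let $D=\lceil C_3\log^{5/2}p\rceil$, with $C_3$ a large absolute constant. Call $\Gamma$ *admissible* if

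1. it has at most $k$ atoms, each acting on some cell, with total weight at most one;
2. for each node $I$, at most $D$ of its atoms straddle $Q(I)$ or act on $I$.

Let $\hat\Gamma$ maximize $\sum_Jn_J\log q_\Gamma(J)$ over admissible sets, where $n_J$ counts the points of the second half in $J$. Let $\hat g$ be the sum of its atoms, normalized to a density. If $\hat\Gamma$ is empty, take any normal density.

*Step 2: computation.* No atom acts on an unbounded cell, so only the cells in the tree matter. We keep a table indexed by a node $I$, a set $S$ of at most $D$ atoms straddling $Q(I)$, a count $j\le k$ and a weight $w\in\{0,\tau,\dots,1\}$. The entry is the maximum of
$$\sum_{J\in Q(I)}n_J\log q_{S\cup\Gamma'}(J).$$
Here $\Gamma'$ ranges over sets of $j$ atoms of total weight $w$ that act inside $Q(I)$ and nowhere else, and $S\cup\Gamma'$ must satisfy condition 2 at all nodes of $Q(I)$.

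Let $Q'$ and $Q''$ be the runs of the two subtrees of $I$. Let $U$ consist of the atoms of $S\cup\Gamma'$ whose action is confined neither to $Q'$ nor to $Q''$. Each of them acts on $I$, straddles $Q'$, or straddles $Q''$. Hence $|U|\le3D$.

The set $U$ contains $S$. It determines the term for $I$, condition 2 at $I$, and the straddling sets of both subtrees. Once $U$ is fixed, the two subtrees interact only through the count and the weight. So each entry is found from the tables of the children by enumerating $U$ and the ways to divide the remaining count and weight. The root entries with $S=\emptyset$ give $\hat\Gamma$. The total cost is $p^{O(D)}=\exp(O(\log^{7/2}p))$.

*Step 3: a good admissible set.* With probability at least $1-\delta/2$, the first half has two properties:

- every cell has $f$-probability at most $\eta$;
- for each component $(\mu,\sigma)$ of $f$ with weight at least $\eta$, both $[\mu-\sigma,\mu-\sigma/2]$ and $[\mu+\sigma/2,\mu+\sigma]$ contain a point.

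Indeed, the failure probabilities are at most $(p+1)e^{-p\eta}$ and $2ke^{-p\eta/7}$. Condition on such a first half. Drop the components of weight below $\eta$, and round the others to listed densities. This changes $f$ by at most $k\eta+C\tau$ in $L_1$.

Group the remaining components into *boxes*
$$\sigma\in[2^i,2^{i+1}),\qquad\mu\in[j2^i,(j+1)2^i),\qquad i,j\in\mathbb Z.$$
All normal densities in one box lie within $C\tau$ of a common linear space of dimension $O(\log p)$. To see this, rescale to $i=j=0$ and restrict to $|x|\le2R+1$. There $(x-\mu)^2/(2\sigma^2)=O(\log p)$, so a Taylor polynomial of the exponential of degree $O(\log p)$ has error at most $\tau^2$.

By Carathéodory's theorem, we can reweight the components present in each box so that only $O(\log p)$ survive, while their total weight and their combined polynomial approximation are unchanged. No component is added, and the total error is $O(\tau)$. Finally, round the weights down to multiples of $\tau$. We obtain at most $k$ atoms, of total weight at most one, whose sum $g^*$ satisfies $\|f-g^*\|\le Ck\eta$. Let $\Gamma^*$ consist of those that act on some cell.

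We check condition 2. Suppose an atom straddles $Q(I)$. Its window contains an endpoint of $Q(I)$, and $\sigma\le|I|/\tau$ because it acts inside. Since it also acts outside, either it acts on a cell adjacent to $Q(I)$ or its window covers such a cell. That cell has length at least $|I|$ and $2R<1/\tau$, so in both cases $\sigma\ge\tau|I|$.

An atom acting on $I$ obeys the same bounds on $\sigma$. Its window meets $I$ and contains a sample point, so it contains an endpoint of $I$. All the atoms counted in condition 2 therefore lie on $O(\log p)$ scales and have one of four given points in their window. They occupy $O(R\log p)$ boxes, so there are $O(R\log^2p)$ of them. Hence $\Gamma^*$ is admissible.

Next we bound the mass of $g^*$ omitted from $q_{\Gamma^*}$. The mass outside the windows is at most $\tau$. The cells with $|J|<\tau\sigma$ account for at most $p\tau$. Each window meets at most two cells with $|J|>\sigma/\tau$, and these cells, at most $2k$ in all, have $g^*$-mass at most $2k\eta+\|f-g^*\|$. Consequently
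$$\sum_J\big(f(J)-q_{\Gamma^*}(J)\big)_+\le Ck\eta.\tag{15}$$

*Step 4: accuracy on the cells.* Put
$$\mathcal L(\Gamma)=\prod_J\big(q_\Gamma(J)/f(J)\big)^{n_J},\qquad\rho(\Gamma)=\sum_J\sqrt{f(J)q_\Gamma(J)}.$$
Then $\mathbf E\mathcal L(\Gamma)^{1/2}\le e^{-p(1-\rho(\Gamma))}$, and there are $e^{O(k\log p)}$ admissible sets. So, with probability at least $1-\delta/4$, all of them satisfy
$$p(1-\rho(\Gamma))\le-\tfrac12\log\mathcal L(\Gamma)+Ck\log(p/\delta).$$

Let $\theta=1/\log(1/\tau)$. For $1\le y\le1/\tau$ we have $y^\theta-1\le\min(y-1,e-1)\le4(1-1/y)$. By (15), $\mathbf E\mathcal L(\Gamma^*)^{-\theta}\le e^{Cpk\eta}$. Thus $-\log\mathcal L(\Gamma^*)\le Cpk\eta\log p$ with probability at least $1-\delta/4$.

Since $\mathcal L(\hat\Gamma)\ge\mathcal L(\Gamma^*)$, on these events $1-\rho(\hat\Gamma)\le Ck\eta\log p$. Also $q_{\hat\Gamma}(J)\le\hat g(J)+\tau$ and $(p+1)\tau\le2/p$. Hence
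$$\sum_J\big(\sqrt{f(J)}-\sqrt{\hat g(J)+\tau}\big)^2\le2(1-\rho(\hat\Gamma))+2/p,$$
and the triangle inequality gives
$$H:=\sum_J\big(\sqrt{f(J)}-\sqrt{\hat g(J)}\big)^2\le Ck\eta\log p.$$

*Step 5: from cells to densities.* Let $\psi=(f-\hat g)/(f+\hat g)$. By the sign rule, $\psi$ crosses each level in $(-1,1)$ at most $4k$ times. Its total variation is therefore at most $8k$. Let $\mathrm{Var}_J$ denote variance under $f+\hat g$ normalized on $J$. Then $\mathrm{Var}_J\psi\le1$ and $\sum_J\mathrm{Var}_J\psi\le8k$. Moreover,
$$h^2(f,\hat g)\le\int\psi^2(f+\hat g)=\sum_J\left[\frac{(f(J)-\hat g(J))^2}{f(J)+\hat g(J)}+\big(f(J)+\hat g(J)\big)\mathrm{Var}_J\psi\right].$$
As $f(J)+\hat g(J)\le3\eta+2(\sqrt{f(J)}-\sqrt{\hat g(J)})^2$, the right side is at most $4H+24k\eta$. This proves (a).

*Step 6: the test.* For $k\le k_0$, let $\mathcal T_k$ be rule (R2), using the estimate of part (a) with size $k$, and with $\alpha=\delta$ and $L=k_0\log^2(n/\delta)$. Given $\hat g$, it takes polynomially many operations in $n$.

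Repeat the proof of Theorem 1 with (a) in place of (3). It shows that $\mathcal T_k$ rejects with probability at most $\delta$ on $\mathcal F_k$. The proof of Theorem 2(d) applies to $\mathcal T_k$ unchanged.

Accept $\mathbf H_0$ when $\mathcal T_{k_0}$ does not reject and, if $k_0>1$, $\mathcal T_{k_0-1}$ rejects. The error bounds in (b) follow from (6) and a union bound. ∎
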